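# Block Schur complement preconditioning for linear poroelasticity under a Bernardi–Raugel and weak Galerkin discretization: all time steps at once, on arbitrary time grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Wang bounded the convergence of block preconditioned MINRES and GMRES, independently of the mesh size and the locking parameter, for one implicit Euler step of a Bernardi–Raugel and weak Galerkin scheme for linear poroelasticity. We extend this to the coupled system of all $N_t$ steps, with new preconditioners. We assume a constant shear modulus, a constant Biot–Willis coefficient, and a permeability that is independent of time or within a fixed factor of a separable one. In the norms induced by the preconditioners, the iteration count is then controlled by one Stokes inf-sup constant, which is bounded below on shape-regular meshes. The bound does not depend on the number or sizes of the time steps, on the partition of the boundary, or on the values and spatial jumps of the remaining material parameters. An iteration uses $O(N_t)$ mutually independent elasticity and reaction–diffusion solves, which may be inexact, and $O(N_t)$ vector updates in $O(\log N_t)$ parallel stages. A whole simulation thus needs the same order of successive rounds of solves as a single step. The main tool is a tight spline frame whose Sobolev bounds hold with absolute constants on every time grid.

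**Keywords:** Poroelasticity, Schur complement preconditioning, Parallel-in-time, Variable time steps, Tight frames

**Mathematics Subject Classification (2020):** 65F08, 65F10, 65M60, 65Y05, 74F10

## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded, connected Lipschitz polytope. The displacement $\mathbf u$ and fluid pressure $p$ of a linear poroelastic medium satisfy

$$
\begin{cases}
-\nabla\cdot\big(2\mu\,\varepsilon(\mathbf u)+(\lambda\nabla\cdot\mathbf u-\alpha p)\mathbf I\big)=\mathbf f,\\
\partial_t(\alpha\nabla\cdot\mathbf u+c_0p)-\nabla\cdot(\kappa\nabla p)=s
\end{cases}
\qquad\text{in }\Omega\times(0,T].
\tag{1.1}
$$

Here $\varepsilon(\mathbf u)$ is the strain, $\lambda$ and $\mu$ are the Lamé parameters, $\alpha$ is the Biot–Willis coefficient, $c_0$ is the storage capacity, and $\kappa$ is the permeability. The displacement is prescribed on $\Gamma_{uD}$ and the total traction on the rest $\Gamma_{uN}$ of the boundary. The pressure is prescribed on $\Gamma_{pD}$ and the flux on the rest. Initial values are given.

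Huang and Wang [9] discretize (1.1) with Bernardi–Raugel (BR) elements for $\mathbf u$, lowest-order weak Galerkin (WG) elements for $p$, and the implicit Euler method. Their main results [9, Propositions 3.1, 3.2, 4.1, 4.2] bound the residuals of MINRES and GMRES for one time step, independently of the mesh size and of large $\lambda$. They assume constant parameters, a quasi-uniform mesh, and exact inversion of the preconditioner blocks. For a fully clamped solid their bounds degenerate as $c_0+\kappa\Delta t\to0$. Single-step preconditioners with wider parameter robustness are known for other discretizations; see [4, 12, 18].

A single-step bound leaves $N_t$ Krylov iterations to be run one after another. Using a single-step preconditioner on all steps simultaneously does not help, because information then advances by only one step per iteration. We show that the dependence on $N_t$ can be removed from the iteration count as well. For a simplicial mesh and arbitrary steps $\Delta t_1,\dots,\Delta t_{N_t}>0$, we assume the following.

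- **(A1)** $\mu>0$ and $\alpha>0$ are constants. The coefficients $\lambda>0$ and $c_0\ge0$ are independent of time and constant on each element, and are otherwise arbitrary.
- **(A2)** The permeability $\kappa^n$ at step $n$ is an elementwise constant, symmetric positive definite (SPD) tensor. For one such tensor field $\bar\kappa$ and some numbers $\tau_n>0$ and $\chi\ge1$,
$$\chi^{-1}\tau_n\bar\kappa\le\Delta t_n\kappa^n\le\tau_n\bar\kappa,\qquad n=1,\dots,N_t .$$
- **(A3)** The boundary parts are fixed unions of facets, and $|\Gamma_{uD}|>0$. At least one of $|\Gamma_{uN}|>0$, $|\Gamma_{pD}|>0$, $c_0\not\equiv0$ holds.

For a time-independent permeability, as in [9], (A2) holds with $\tau_n=\Delta t_n$ and $\chi=1$. The last condition in (A3) is needed for the pressure to be unique.

Our main result is Proposition 4.1. Under (A1)–(A3), preconditioned MINRES and GMRES reduce the residual of the system of all steps by a factor $\mathit{tol}$ within

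$$
O\big(\eta\,\chi\,\beta^{-1}\log(2/\mathit{tol})\big)
\tag{1.2}
$$

iterations, with an absolute implied constant. Here $\beta$ is the inf-sup constant of the BR pair with the whole boundary clamped, and $\eta\ge1$ measures the inexactness of the spatial solves. Residuals are measured in the norms induced by the preconditioners. The order $\beta^{-1}$ requires a scaling parameter comparable to $\beta$; without any knowledge of $\beta$ we obtain $\beta^{-2}$. Each iteration needs $O(N_t)$ independent solves of the two kinds used in [9].

For $N_t=1$, this gives the conclusions of [9] under weaker assumptions, with our preconditioners and norms. It also lowers the MINRES count given there for mixed boundary conditions from second to first order in the reciprocal inf-sup constant.

Two earlier works are closest to the case $N_t>1$. Borregales et al. [5] solve the mechanics of (1.1) in parallel over time within a fixed-stress iteration, while the flow remains sequential. Neumüller and Smears [15] obtain iteration counts independent of $N_t$ for implicit Euler discretizations of parabolic equations, using a fast sine transform. They require the products of step size and stiffness matrix to be uniformly equivalent, which for a fixed operator means quasi-uniform steps.

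Among other approaches, circulant preconditioners [14] are built for uniform steps, and direct diagonalization in time [13] uses eigenvector matrices that can be badly conditioned. The wavelet-in-time methods [1, 17] solve different, variational discretizations of parabolic problems. The norms in [1, 15, 17] contain a product of the form mass matrix, inverse stiffness matrix, mass matrix. In poroelasticity the mass matrix is replaced by a dense Schur complement, and such a product is not stable under spectrally equivalent approximation of that factor. We are not aware of an earlier preconditioner with the present iteration count and cost on arbitrary time grids, even for the heat equation.

Several ingredients are borrowed.

- The total pressure and the separate treatment of its mean come from [12]. Keeping the two pressures coupled in the preconditioner follows [4].
- Our norms are discrete versions of the half-derivative norms of parabolic theory; see, e.g., [16]. They are related to the absolute value preconditioners in [14]. A space-time inf-sup theory for (1.1) in other norms is given in [10].
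- The scaling that yields $\beta^{-1}$ adapts Björck's scaling of augmented systems [3].
- Differences of averaging operators are used to compute Sobolev norms in [6], and to construct tight spline frames on nested knot sets in [7].

What we add to the last item is a choice of knots, and of the measure used for averaging, that makes the bounds independent of the time grid.

Section 2 describes the discretization and the system of all steps. Section 3 analyzes MINRES and GMRES with a dense transform in time. Section 4 replaces that transform by a fast one and proves the main result. Section 5 gives conclusions and limitations.

## 2 Discretization and the system of all time steps

Let $\mathcal T_h$ be a conforming simplicial mesh of $\Omega$ with at least two elements, and let $\mathcal P_0$ be the space of elementwise constants. The BR space $\mathbf V_h^0$ consists of the continuous piecewise linear vector fields enriched by one normal bubble per facet, with zero values on $\Gamma_{uD}$. The WG space $W_h^0$ consists of pairs $p=\{p^\circ,p^\partial\}$ of element and facet constants with $p^\partial=0$ on $\Gamma_{pD}$. On an element $K$, the weak gradient lies in the lowest-order Raviart–Thomas space and is defined by

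$$
(\nabla_wp,\mathbf w)_K=(p^\partial-p^\circ,\mathbf w\cdot\mathbf n)_{\partial K},\qquad \mathbf w\in RT_0(K).
$$

With an overline for the projection onto $\mathcal P_0$, the scheme of [9] is

$$
\begin{aligned}
2\mu(\varepsilon(\mathbf u^n),\varepsilon(\mathbf v))+\big(\lambda\overline{\nabla\cdot\mathbf u^n}-\alpha p^{\circ,n},\nabla\cdot\mathbf v\big)&=f^n(\mathbf v),\\
\big(\alpha\nabla\cdot(\mathbf u^n-\mathbf u^{n-1})+c_0(p^{\circ,n}-p^{\circ,n-1}),q^\circ\big)+\Delta t_n(\kappa^n\nabla_wp^n,\nabla_wq)&=g^n(q),
\end{aligned}
\tag{2.1}
$$

for all $\mathbf v\in\mathbf V_h^0$ and $q\in W_h^0$. Boundary and initial data have been moved into $f^n$ and $g^n$, so we take $\mathbf u^0=0$ and $p^0=0$.

Introduce the total pressure $\xi^n=\alpha p^{\circ,n}-\lambda\overline{\nabla\cdot\mathbf u^n}$ and write $\mathbf y=(p,\xi)\in W_h^0\times\mathcal P_0$. We identify functions with their coefficient vectors. Define $B$ and the symmetric matrices $A,C,D_n,D$ by

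$$
\begin{gathered}
\mathbf u^TA\mathbf u=2\mu\|\varepsilon(\mathbf u)\|_\Omega^2,\qquad
\mathbf y^TB\mathbf u=-(\xi,\nabla\cdot\mathbf u),\\
\mathbf y^TC\mathbf y=\|c_0^{1/2}p^\circ\|_\Omega^2+\|\lambda^{-1/2}(\xi-\alpha p^\circ)\|_\Omega^2,\\
\mathbf y^TD_n\mathbf y=\frac{\Delta t_n}{\tau_n}(\kappa^n\nabla_wp,\nabla_wp),\qquad
\mathbf y^TD\mathbf y=(\bar\kappa\nabla_wp,\nabla_wp),
\end{gathered}
$$

where $\|\cdot\|_\Omega$ is the $L^2$ norm. The matrix $A$ is SPD and does not involve $\lambda$. Inequalities between self-adjoint operators refer to their quadratic forms. Thus (A2) gives $\chi^{-1}D\le D_n\le D$.

On $\mathbb R^{N_t}$ we use the inner product and difference operator

$$
\langle v,w\rangle=\sum_{n=1}^{N_t}\tau_nv_nw_n,\qquad (Lv)_n=\frac{v_n-v_{n-1}}{\tau_n},\qquad v_0=0 .
$$

Space-time vectors carry the inner product $\sum_n\tau_n(\mathbf v^n)^T\mathbf w^n$. A star denotes the adjoint, and $\|v\|_G^2=\langle Gv,v\rangle$ for $G\ge0$. The operator $L$ is invertible, and

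$$
2\sum_{m\le n}(v_m-v_{m-1})v_m\ge v_n^2\quad\text{for all }n,\qquad\text{so}\qquad L+L^*\ge0 .
\tag{2.2}
$$

The first equation of (2.1) reads $A\mathbf u^n+B^T\mathbf y^n=f^n$. The definition of $\xi^n$ says that the $\xi$-rows of $B\mathbf u^n-C\mathbf y^n$ vanish. When they do, the $p$-rows represent $-(\alpha\nabla\cdot\mathbf u^n+c_0p^{\circ,n},q^\circ)$. Applying $L$ to the first equation and to the $\xi$-rows therefore shows that the $N_t$ steps (2.1) are equivalent to

$$
\mathcal A\mathbf x=\mathbf b,\qquad
\mathcal A=\begin{bmatrix}L\otimes A&L\otimes B^T\\ L\otimes B&-L\otimes C-\mathcal D\end{bmatrix},\qquad
\mathcal D=\operatorname{diag}(D_1,\dots,D_{N_t}).
\tag{2.3}
$$

Here $\mathbf x=(\mathbf u^n,\mathbf y^n)_n$, and the components of $\mathbf b$ at step $n$ are $(Lf)_n$, $-g^n/\tau_n$ and $0$.

We need one published stability result.

**Lemma 2.1** (Bernardi and Raugel [2]). *The constant*

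$$
\beta=\inf_{\substack{0\ne q\in\mathcal P_0\\ \int_\Omega q=0}}\ \sup_{0\ne\mathbf v\in\mathbf V_h^0\cap H_0^1(\Omega)^d}\frac{(q,\nabla\cdot\mathbf v)}{\|\varepsilon(\mathbf v)\|_\Omega\|q\|_\Omega}
$$

*has a positive lower bound depending only on $\Omega$ and the shape regularity of $\mathcal T_h$.*

The test functions here vanish on all of $\partial\Omega$, so $\beta$ does not depend on $\Gamma_{uD}$. Since $|\nabla\cdot\mathbf v|^2\le d\,|\varepsilon(\mathbf v)|^2$, we have $\beta^2\le d$. The mesh enters our estimates only through $\beta$.

Let $S=BA^{-1}B^T$. Its quadratic form depends only on $\xi$:

$$
\mathbf y^TS\mathbf y=|\xi|_S^2:=\sup_{0\ne\mathbf v\in\mathbf V_h^0}\frac{(\xi,\nabla\cdot\mathbf v)^2}{2\mu\|\varepsilon(\mathbf v)\|_\Omega^2}\le\frac d{2\mu}\|\xi\|_\Omega^2 .
\tag{2.4}
$$

With $\xi_\Omega$ the mean value of $\xi$, regarded as a constant function, we approximate $S$ by

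$$
\mathbf y^T\hat S\mathbf y=\frac d\mu\|\xi-\xi_\Omega\|_\Omega^2+2|\xi_\Omega|_S^2 .
\tag{2.5}
$$

The number $|1|_S$ is found by one solve with $A$. It is zero for a fully clamped solid, so (2.5) covers both boundary scenarios of [9].

**Lemma 2.2.** *With $\gamma=\beta^2/(10d)$, we have $\gamma\hat S\le S\le\hat S$. Moreover, $C+S+D$ is positive definite.*

*Proof.* Let $e^2=\frac d{2\mu}\|\xi-\xi_\Omega\|_\Omega^2$. By (2.4), $|\xi|_S\le e+|\xi_\Omega|_S$, which gives $S\le\hat S$. Testing in (2.4) with fields that vanish on $\partial\Omega$ gives $e\le\sqrt d\,\beta^{-1}|\xi|_S$. Hence $|\xi_\Omega|_S\le|\xi|_S+e\le2\sqrt d\,\beta^{-1}|\xi|_S$, and

$$
\mathbf y^T\hat S\mathbf y=2e^2+2|\xi_\Omega|_S^2\le10\,d\,\beta^{-2}|\xi|_S^2 .
$$

Now suppose $\mathbf y^T(C+S+D)\mathbf y=0$. Then $\nabla_wp=0$, so $p^\circ$ and $p^\partial$ equal one constant $c$, and $\xi=\alpha c$. If $|\Gamma_{pD}|>0$ or $c_0\not\equiv0$, then $c=0$. If $|\Gamma_{uN}|>0$, a bubble on a facet of $\Gamma_{uN}$ shows that $|1|_S>0$, and again $c=0$. ∎

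Fix a scaling parameter $0<\theta\le1$ and set

$$
H=C+S,\qquad \hat H=C+\theta\hat S,\qquad Z(\omega)=\omega\hat H+D\quad(\omega>0),\qquad
\Theta=\frac1\theta+\frac\theta\gamma .
\tag{2.6}
$$

The choice $\theta=1$ gives $\Theta=1+10d/\beta^2$. The choice $\theta=\sqrt\gamma$ gives $\Theta=2\sqrt{10d}/\beta$.

By Lemma 2.2, $Z(\omega)$ is SPD. A solve with it amounts to one scalar solve. Indeed, (2.5) equals $\frac d\mu\|\xi\|_\Omega^2$ minus a nonnegative form of rank at most one, which is handled by the Sherman–Morrison formula. Without that term the $\xi$-block of $Z(\omega)$ is diagonal, and eliminating $\xi$ leaves the WG matrix of

$$
\omega\Big(c_0+\frac{\alpha^2}{\lambda+\mu/(\theta d)}\Big)p-\nabla\cdot(\bar\kappa\nabla p).
\tag{2.7}
$$

We allow inexact spatial solvers. These are SPD matrices $X_A$ and $X(\omega)$ such that, for some $\eta\ge1$,

$$
\eta^{-1}A^{-1}\le X_A\le A^{-1},\qquad \eta^{-1}Z(\omega)^{-1}\le X(\omega)\le Z(\omega)^{-1}
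\tag{2.8}
$$

for every $\omega$ that is used. Exact solves have $\eta=1$.

## 3 Convergence analysis of MINRES and GMRES with block preconditioning: Dense transform in time

Assumptions (A1)–(A3) are in force from now on. Up to sign, the Schur complement of (2.3) is

$$
\mathcal S=L\otimes H+\mathcal D .
$$

It is not self-adjoint, so we use different norms for the unknowns and the equations. Let

$$
\Lambda_+=(L^*L)^{1/2},\qquad\Lambda_-=(LL^*)^{1/2},\qquad \mathcal H_\pm=\Lambda_\pm\otimes H+I\otimes D,
$$

and define the block diagonal operators

$$
\mathcal P_\pm=\begin{bmatrix}\theta^{-1}\Lambda_\pm\otimes A&0\\0&\Lambda_\pm\otimes\hat H+I\otimes D\end{bmatrix}.
\tag{3.1}
$$

The operators $\mathcal H_\pm$ and $\mathcal P_\pm$ are positive definite by Lemma 2.2.

**Lemma 3.1.** *For all $\mathbf y$, $\ \|\mathbf y\|_{\mathcal H_+}\le2\chi\,\|\mathcal S\mathbf y\|_{\mathcal H_-^{-1}}$.*

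*Proof.* Put $\mathcal D_0=I\otimes D$ and $\mathcal S_0=L\otimes H+\mathcal D_0$. We first show that

$$
\|\mathbf y\|_{\mathcal H_+}\le\sqrt2\,\|\mathcal S_0\mathbf y\|_{\mathcal H_-^{-1}} .
\tag{3.2}
$$

The matrices $H$ and $D$ are semidefinite with a definite sum, so one congruence diagonalizes both. It is therefore enough to treat scalars $H=\nu_1\ge0$ and $D=\nu_2\ge0$ with $\nu_1+\nu_2>0$. For $G=\nu_1L+\nu_2I$, (2.2) gives

$$
G^*G\ge\nu_1^2\Lambda_+^2+\nu_2^2I\ge\tfrac12(\nu_1\Lambda_++\nu_2I)^2,
$$

and likewise $GG^*\ge\frac12(\nu_1\Lambda_-+\nu_2I)^2$. The square root is operator monotone. The singular value decomposition of $G$ shows that $(G^*G)^{1/2}=G^*(GG^*)^{-1/2}G$. Hence

$$
\nu_1\Lambda_++\nu_2I\le\sqrt2\,G^*(GG^*)^{-1/2}G\le2\,G^*(\nu_1\Lambda_-+\nu_2I)^{-1}G,
$$

which is (3.2).

For the general case let $\delta=1-1/\chi$, so that $0\le\mathcal D_0-\mathcal D\le\delta\mathcal D_0$. Write $\mathbf y=\mathbf y_0+\mathbf e$ with $\mathcal S_0\mathbf y_0=\mathcal S\mathbf y$. Then $\mathcal S_0\mathbf e=(\mathcal D_0-\mathcal D)\mathbf y$. Pairing this with $\mathbf e$ and using (2.2) gives $\|\mathbf e\|_{\mathcal D_0}\le\delta\|\mathbf y\|_{\mathcal D_0}$. By the triangle inequality,

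$$
\|\mathbf y\|_{\mathcal D_0}\le\chi\|\mathbf y_0\|_{\mathcal D_0}\le\chi\|\mathbf y_0\|_{\mathcal H_+}.
$$

Since $\mathcal D_0\le\mathcal H_-$, it follows that

$$
\|\mathcal S_0\mathbf e\|_{\mathcal H_-^{-1}}\le\delta\|\mathbf y\|_{\mathcal D_0}\le(\chi-1)\|\mathbf y_0\|_{\mathcal H_+}.
$$

Applying (3.2) to $\mathbf e$ and to $\mathbf y_0$ proves the lemma with the constant $\sqrt2+2(\chi-1)\le2\chi$. ∎

**Lemma 3.2.** *The singular values of $\mathcal P_-^{-1/2}\mathcal A\,\mathcal P_+^{-1/2}$ lie in $\big[(3\chi\Theta)^{-1},\,2\big]$.*

*Proof.* Let

$$
E=\begin{bmatrix}A&B^T\\B&-C\end{bmatrix},\qquad \hat E=\begin{bmatrix}\theta^{-1}A&0\\0&\hat H\end{bmatrix}.
$$

Lemma 2.2 gives $2|\mathbf y^TB\mathbf u|\le\theta^{-1}\mathbf u^TA\mathbf u+\theta\,\mathbf y^T\hat S\mathbf y$. As $\theta\le1$, we get $-2\hat E\le E\le2\hat E$. The operator $\Lambda_-^{-1/2}L\Lambda_+^{-1/2}$ is an isometry, so

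$$
|\langle(L\otimes E)\mathbf x,\mathbf z\rangle|\le2\,\|\mathbf x\|_{\Lambda_+\otimes\hat E}\,\|\mathbf z\|_{\Lambda_-\otimes\hat E}.
$$

Together with $0\le\mathcal D\le I\otimes D$ and the Cauchy–Schwarz inequality, this gives the upper bound.

By Lemma 3.1, $\mathcal S$ is invertible. Block elimination gives

$$
\mathcal A^{-1}=\begin{bmatrix}(L\otimes A)^{-1}&0\\0&0\end{bmatrix}-\mathcal F\mathcal S^{-1}\mathcal F^*,\qquad
\mathcal F=\begin{bmatrix}-I\otimes A^{-1}B^T\\I\end{bmatrix}.
$$

Multiply by $\mathcal P_+^{1/2}$ on the left and by $\mathcal P_-^{1/2}$ on the right. The first term then has norm $\theta^{-1}$. For the second, Lemma 2.2 gives

$$
\mathcal F^*\mathcal P_\pm\mathcal F=\Lambda_\pm\otimes(\theta^{-1}S+C+\theta\hat S)+I\otimes D\le\Theta\,\mathcal H_\pm .
$$

Its norm is thus at most $\Theta\|\mathcal H_+^{1/2}\mathcal S^{-1}\mathcal H_-^{1/2}\|\le2\chi\Theta$. The sum of the two norms is at most $3\chi\Theta$. ∎

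Our preconditioners are built from self-adjoint operators $\mathcal Q_\pm$ that satisfy

$$
\eta_1\mathcal P_\pm^{-1}\le\mathcal Q_\pm\le\eta_2\mathcal P_\pm^{-1}
\tag{3.3}
$$

for some $0<\eta_1\le\eta_2$. We put

$$
R=6\chi\Theta\,\eta_2/\eta_1 .
\tag{3.4}
$$

MINRES is applied to the self-adjoint system

$$
\begin{bmatrix}0&\mathcal A\\\mathcal A^*&0\end{bmatrix}\begin{bmatrix}\mathbf z\\\mathbf x\end{bmatrix}=\begin{bmatrix}\mathbf b\\0\end{bmatrix},
\tag{3.5}
$$

whose solution is $\mathbf z=0$, $\mathbf x=\mathcal A^{-1}\mathbf b$. The inverse of its block diagonal preconditioner is $\mathcal Q_d=\operatorname{diag}(\mathcal Q_-,\mathcal Q_+)$.

**Proposition 3.1.** *Assume (3.3). The residuals of MINRES for (3.5), preconditioned by $\mathcal Q_d$, satisfy*

$$
\|\mathbf r_{2k}\|_{\mathcal Q_d}\le2\Big(\frac{R-1}{R+1}\Big)^k\|\mathbf r_0\|_{\mathcal Q_d}.
\tag{3.6}
$$

*Proof.* By Lemma 3.2, the singular values $\sigma_i$ of $\mathcal Q_-^{1/2}\mathcal A\mathcal Q_+^{1/2}$ lie in $[\sigma,R\sigma]$, where $\sigma=\eta_1/(3\chi\Theta)$. The preconditioned matrix has the eigenvalues $\pm\sigma_i$. Let $\pi_k$ be the Chebyshev polynomial of degree $k$ for $[\sigma^2,R^2\sigma^2]$, normalized by $\pi_k(0)=1$. On that interval $|\pi_k|\le2((R-1)/(R+1))^k$; see [8, Section 3.1]. Using $\pi_k(z^2)$ in the minimization property of MINRES gives (3.6). ∎

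GMRES can be applied to (2.3) itself.

**Proposition 3.2.** *Assume (3.3). Apply GMRES to (2.3) in the $\mathcal Q_-$ inner product, with $\mathcal Q_+\mathcal A^*\mathcal Q_-$ as approximate inverse on the right. Its residuals $\mathbf r_k$ and errors $\mathbf e_k$ satisfy*

$$
\|\mathbf r_k\|_{\mathcal Q_-}\le2\Big(\frac{R-1}{R+1}\Big)^k\|\mathbf r_0\|_{\mathcal Q_-},\qquad
\|\mathbf e_k\|_{\mathcal P_+}\le2R\Big(\frac{R-1}{R+1}\Big)^k\|\mathbf e_0\|_{\mathcal P_+}.
\tag{3.7}
$$

*Proof.* The operator $\mathcal A\mathcal Q_+\mathcal A^*\mathcal Q_-$ is self-adjoint in the $\mathcal Q_-$ inner product, with eigenvalues $\sigma_i^2$. The polynomial $\pi_k$ gives the first bound. By Lemma 3.2 and (3.3),

$$
\sqrt{\eta_1}\,(3\chi\Theta)^{-1}\|\mathbf e\|_{\mathcal P_+}\le\|\mathcal A\mathbf e\|_{\mathcal Q_-}\le2\sqrt{\eta_2}\,\|\mathbf e\|_{\mathcal P_+}.
$$

The ratio of these two constants is at most $R$, which gives the second bound. ∎

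This preconditioner is of normal-equation type, unlike the triangular one in [9], and GMRES reduces to a short recurrence. The next lemma shows that the norm in (3.7) controls every individual time level. Write

$$
\hat t_n=\tau_1+\dots+\tau_n,\qquad \tau_{\min}=\min_n\tau_n,\qquad \ell=\big\lceil\log_2(2\hat t_{N_t}/\tau_{\min})\big\rceil .
$$

**Lemma 3.3.** *For every $\mathbf x=(\mathbf u^n,\mathbf y^n)_n$,*

$$
\max_n\big(\theta^{-1}(\mathbf u^n)^TA\mathbf u^n+(\mathbf y^n)^T\hat H\mathbf y^n\big)\le4\ell\,\|\mathbf x\|_{\mathcal P_+}^2 .
$$

*Proof.* We have $\|v\|\le\hat t_{N_t}\|Lv\|$ and $\|Lv\|\le2\tau_{\min}^{-1}\|v\|$. So the spectrum of $\Lambda_+$ is covered by $\ell$ intervals of the form $[\zeta,2\zeta]$. If $v$ lies in the spectral subspace of one of them, (2.2) gives

$$
v_n^2\le2\|Lv\|\|v\|\le4\zeta\|v\|^2\le4\langle\Lambda_+v,v\rangle .
$$

Splitting a general $v$ into $\ell$ orthogonal spectral pieces gives $v_n^2\le4\ell\langle\Lambda_+v,v\rangle$. Apply this to each component of $\hat E^{1/2}\mathbf x^n$. ∎

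The factor $4\ell$ is offset by $O(R\log(2\ell))$ further iterations, which is doubly logarithmic in $\hat t_{N_t}/\tau_{\min}$.

It remains to construct $\mathcal Q_\pm$. Given vectors $\psi_i^\pm\in\mathbb R^{N_t}$ and numbers $\omega_i^\pm>0$, let $\psi\psi^*$ denote the map $v\mapsto\langle v,\psi\rangle\psi$, and set

$$
\mathcal Q_\pm=\sum_i\psi_i^\pm(\psi_i^\pm)^*\otimes\begin{bmatrix}(\theta/\omega_i^\pm)X_A&0\\0&X(\omega_i^\pm)\end{bmatrix}.
\tag{3.8}
$$

If $(\psi_i^\pm,\omega_i^\pm)$ are the orthonormal eigenpairs of $\Lambda_\pm$, then (2.8) gives (3.3) with $\eta_1=1/\eta$ and $\eta_2=1$. Thus $R=6\eta\chi\Theta$. The spatial solves are independent of each other, but the transform in time takes $O(N_t^2)$ vector updates.

For $N_t=1$ there is no transform, $\mathcal A$ is symmetric, and $\mathcal Q_+=\mathcal Q_-$. In that case (3.6) holds, by the same proof, for MINRES applied directly to (2.3) with $\mathcal Q_+$ in place of $\mathcal Q_d$.

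## 4 Convergence analysis of MINRES and GMRES with block preconditioning: Fast transform in time

We now replace the eigenvectors in (3.8) by at most $2N_t$ piecewise linear functions. We have $(L^*w)_n=(w_n-w_{n+1})/\tau_n$ with $w_{N_t+1}=0$, so $L^*$ is the operator $L$ for the reversed sequence of steps. It is therefore enough to treat $\Lambda=\Lambda_+$.

Identify $v\in\mathbb R^{N_t}$ with its piecewise linear interpolant on the grid $0=\hat t_0<\dots<\hat t_{N_t}$, with $v(0)=0$. Then

$$
\|\Lambda v\|^2=\|Lv\|^2=\int_0^{\hat t_{N_t}}|v'|^2\,dt .
$$

The inner product $\langle\cdot,\cdot\rangle$ remains the discrete one. On general grids it is not uniformly equivalent to the $L^2$ product of the interpolants.

We define nested knot sets $\mathcal N_j$ for $j\in\mathbb Z$. If $2^j\le\tau_{\min}$, then $\mathcal N_j$ is the whole grid. Otherwise scan $\mathcal N_{j-1}$ from left to right. Keep $0$, and keep a later point exactly when its distance from the last kept point is at least $2^j$. For large $j$ only $0$ remains. These sets have three properties.

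- **(N1)** Distinct points of $\mathcal N_j$ are at least $2^j$ apart.
- **(N2)** If $t$ is a grid point and $a$ is the last point of $\mathcal N_j$ with $a\le t$, then $t-a<2^{j+1}$.
- **(N3)** No two neighboring points of $\mathcal N_j$ are both missing from $\mathcal N_{j+1}$.

Property (N1) holds by construction. Property (N2) follows by induction, since passing from level $j-1$ to level $j$ moves $a$ to the left by less than $2^j$. For (N3), note that by (N1) the second point after a kept point is at least $2^{j+1}$ away from it.

For $a\in\mathcal N_j$, let $\phi_a$ be the hat function of the knot set $\mathcal N_j$, continued as a constant beyond the last knot. These functions are nonnegative and sum to one. For $a\ne0$ put

$$
m_a=\langle1,\phi_a\rangle,\qquad \bar v_a=\langle v,\phi_a\rangle/m_a,
$$

and put $\bar v_0=0$. Define the self-adjoint operators

$$
P_jv=\sum_{a\in\mathcal N_j}\bar v_a\phi_a,\qquad W_j=P_j-P_{j+1}.
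$$

We have $P_j=I$ for $2^j\le\tau_{\min}$ and $P_j=0$ for large $j$. Hence only finitely many $W_j$ are nonzero, and $\sum_jW_j=I$.

**Lemma 4.1.** *For every $j\in\mathbb Z$,*

$$
0\le P_j\le I,\qquad I-P_j\le4^{j+1}\Lambda^2,\qquad P_j\le8\cdot4^{-j}\Lambda^{-2}.
$$

*Proof.* We have $\langle P_jv,v\rangle=\sum_{a\ne0}m_a\bar v_a^2\ge0$. Since the $\phi_a$ sum to one,

$$
\langle(I-P_j)v,v\rangle=\sum_{a\in\mathcal N_j}\langle(v-\bar v_a)^2,\phi_a\rangle\le\sum_{a\in\mathcal N_j}\langle(v-v(a))^2,\phi_a\rangle .
\tag{4.1}
$$

The equality shows that $P_j\le I$. The inequality holds because a weighted mean minimizes the weighted square deviation, and because $\bar v_0=v(0)$.

Grid points that belong to $\mathcal N_j$ contribute nothing to the last sum. A grid point $t=\hat t_n$ strictly between consecutive knots $a<b$ contributes $\tau_n$ times

$$
\begin{aligned}
\phi_a(t)(v(t)-v(a))^2+\phi_b(t)(v(t)-v(b))^2
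&\le(t-a)\int_a^t|v'|^2+\frac{t-a}{b-a}(b-t)\int_t^b|v'|^2\\
&\le2^{j+1}\int_a^b|v'|^2,
\end{aligned}
$$

where we used (N2). The weights $\tau_n$ of these points add up to the distance from $a$ to the last of them. By (N2) this is also less than $2^{j+1}$. Points beyond the last knot are treated in the same way, without the second term. Summing over the knot intervals gives $I-P_j\le4^{j+1}\Lambda^2$.

For the last bound, let $a^-$ be the knot preceding $a\ne0$. The function $\phi_a$ increases on $[a^-,a]$, and the weights sit at right endpoints. Hence

$$
m_a\ge\int_{a^-}^a\phi_a\,dt\ge2^{j-1}.
$$

Let $\Phi z=\sum_{a\ne0}z_a\phi_a$, and give the coefficient space the squared norm $\sum_{a\neq0} m_az_a^2$. Then $P_j=\Phi\Phi^*$. With $z_0=0$,

$$
\|\Lambda\Phi z\|^2=\sum_{a\ne0}\frac{(z_a-z_{a^-})^2}{a-a^-}\le4\cdot2^{-j}\sum_{a\ne0}z_a^2\le8\cdot4^{-j}\sum_{a\ne0}m_az_a^2 .
$$

Thus $\Lambda P_j\Lambda\le8\cdot4^{-j}I$. ∎

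**Lemma 4.2.** *Each $W_j$ is a sum of terms $\psi\psi^*$, where every $\psi$ is a combination of at most three consecutive functions $\phi_a$, $a\in\mathcal N_j\setminus\{0\}$. The total number of terms over all $j$ is at most $2N_t$.*

*Proof.* Mark the quantities of level $j+1$ with a tilde, writing $\tilde v_b$ for the means. The knots are nested, so $\tilde\phi_b=\sum_{a\in\mathcal N_j}\tilde\phi_b(a)\phi_a$. For $b\ne0$ this gives

$$
\tilde m_b=\sum_{a\ne0}\tilde\phi_b(a)m_a,\qquad \tilde m_b\tilde v_b=\sum_{a\ne0}\tilde\phi_b(a)m_a\bar v_a .
$$

Using $\sum_b\tilde\phi_b(a)=1$ and $\tilde v_0=0$, we obtain

$$
\langle W_jv,v\rangle=\sum_{b\in\mathcal N_{j+1}}\ \sum_{a\in\mathcal N_j\setminus\{0\}}\tilde\phi_b(a)\,m_a\,(\bar v_a-\tilde v_b)^2 .
\tag{4.2}
$$

Let $e_b\le2$ be the number of neighbors of $b$ in $\mathcal N_j$ that are missing from $\mathcal N_{j+1}$. By (N3), the inner sum involves only $b$ and these neighbors. For $b\ne0$, it is a nonnegative quadratic form in $1+e_b$ of the numbers $\bar v_a$, and it vanishes when they are all equal. For $b=0$, it is a nonnegative form in $e_0$ of them. In both cases it is a sum of at most $e_b$ squares $\langle v,\psi\rangle^2$ with $\psi$ as stated.

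Each of the $N_t$ nonzero grid points is deleted exactly once, and it has at most two neighbors at that moment. So the numbers $e_b$ add up, over all levels, to at most $2N_t$. ∎

List all these vectors as $\psi_i$, and set $\omega_i=2^{-j}$ when $\psi_i$ comes from $W_j$. Then $\sum_i\psi_i\psi_i^*=I$, so the $\psi_i$ form a tight frame.

**Lemma 4.3.** *For every time grid and all $\nu_1,\nu_2\ge0$ with $\nu_1+\nu_2>0$,*

$$
\frac1{12}(\nu_1\Lambda+\nu_2I)^{-1}\le\sum_i\frac{\psi_i\psi_i^*}{\nu_1\omega_i+\nu_2}\le10\,(\nu_1\Lambda+\nu_2I)^{-1}.
\tag{4.3}
$$

*Proof.* For $F\ge0$ and $G>0$, the inequality $F\le cG^{-1}$ is equivalent to $F^{1/2}GF^{1/2}\le cI$. Consequently,

$$
F\le c_1G_1^{-1}\ \text{ and }\ F\le c_2G_2^{-1}\quad\Longrightarrow\quad F\le(c_1+c_2)(G_1+G_2)^{-1}.
\tag{4.4}
$$

We also use the following estimate. For $z>0$ and $z_j=2^jz$,

$$
\sum_{j\in\mathbb Z}\frac{z_j}{1+z_j^2}\le\sum_{j\in\mathbb Z}\min(z_j,z_j^{-1})\le3 .
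\tag{4.5}
$$

Indeed, we may assume $\frac12\le z\le1$, and then the second sum equals $2z+1/z$.

Lemma 4.1 and (4.4) give

$$
I-P_j\le2\big(I+4^{-j-1}\Lambda^{-2}\big)^{-1},\qquad P_j\le2\big(I+4^j\Lambda^2/8\big)^{-1}.
$$

The right-hand sides are functions of $\Lambda$, so they can be summed on each eigenspace. For an eigenvalue $\zeta$, use (4.5) with $z_j=2^{j+1}\zeta$ in the first case and $z_j=2^j\zeta/\sqrt8$ in the second. Since $I-P_j=\sum_{k<j}W_k$ and $P_j=\sum_{k\ge j}W_k$, we get

$$
\sum_i\omega_i\psi_i\psi_i^*=\sum_k2^{-k}W_k=\sum_j2^{-j}(I-P_j)\le12\Lambda,
\tag{4.6}
$$

$$
\sum_i\omega_i^{-1}\psi_i\psi_i^*=\sum_k2^kW_k=\frac12\sum_j2^jP_j\le3\sqrt8\,\Lambda^{-1}\le9\Lambda^{-1}.
\tag{4.7}
$$

Let $F$ be the middle term of (4.3). Then $\nu_1F\le9\Lambda^{-1}$ by (4.7), and $\nu_2F\le I$ because the frame is tight. The upper bound follows from (4.4), or directly if $\nu_1\nu_2=0$.

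For the lower bound let $w=(\nu_1\Lambda+\nu_2I)^{-1}v$. Tightness, the Cauchy–Schwarz inequality and (4.6) give

$$
\langle v,w\rangle^2=\Big(\sum_i\langle v,\psi_i\rangle\langle w,\psi_i\rangle\Big)^2
\le\langle Fv,v\rangle\sum_i(\nu_1\omega_i+\nu_2)\langle w,\psi_i\rangle^2
\le12\,\langle Fv,v\rangle\langle v,w\rangle .
$$

Thus $\langle v,w\rangle\le12\langle Fv,v\rangle$. ∎

Let $(\psi_i^+,\omega_i^+)$ be this family. Let $(\psi_i^-,\omega_i^-)$ be the family for the reversed steps, read in reverse order. We can now state the main result.

**Proposition 4.1.** *Assume (A1)–(A3) and (2.8). Let $N_t\ge1$ and the steps $\Delta t_n>0$ be arbitrary, and define $\mathcal Q_\pm$ by (3.8) with the frames above.*

*(a) The MINRES bound (3.6) and the GMRES bounds (3.7) hold with*

$$
R=720\,\eta\,\chi\Big(\frac1\theta+\frac{10\,d\,\theta}{\beta^2}\Big).
$$

*In particular, $R=1440\sqrt{10d}\;\eta\chi/\beta$ for $\theta=\beta/\sqrt{10d}$.*

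*(b) One application of $\mathcal Q_+$ or $\mathcal Q_-$ takes $N_t$ applications of $X_A$ and at most $2N_t$ applications of matrices $X(\omega)$, all independent of each other. It also takes $O(N_t)$ additions and scalings of spatial vectors, which can be arranged in $O(\log(2N_t))$ parallel stages. The implied constants are absolute.*

*Proof.* (a) Suppose first that the spatial solves are exact. For the displacement block, apply Lemma 4.3 with $(\nu_1,\nu_2)=(1,0)$. For the pressure block, diagonalize $\hat H$ and $D$ by one congruence, and apply Lemma 4.3 to each pair of diagonal entries. This gives

$$
\tfrac1{12}\mathcal P_\pm^{-1}\le\mathcal Q_\pm\le10\,\mathcal P_\pm^{-1}.
$$

Every factor $\psi\psi^*$ in (3.8) is nonnegative, so (2.8) can be inserted term by term. Hence (3.3) holds with $\eta_1=1/(12\eta)$ and $\eta_2=10$. The claim follows from (3.4) and Propositions 3.1 and 3.2.

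(b) Operator (3.8) consists of the analysis map $v\mapsto(\langle v,\psi_i\rangle)_i$, the spatial solves, and the synthesis map $z\mapsto\sum_iz_i\psi_i$. In the displacement block $X_A$ factors out of the sum, so it is applied once per time level. The pressure block needs at most $2N_t$ solves by Lemma 4.2.

Each $\psi_i^+$ vanishes at $0$ and changes slope at no more than five grid points, counting its initial slope. Synthesis therefore has three parts:

1. Collect the slope changes at the grid points. This is a product with a matrix having at most $10N_t$ nonzero entries.
2. Take a prefix sum to get the slopes.
3. Multiply by $\tau_n$ and take a second prefix sum to get the values.

Prefix sums take $O(N_t)$ operations in $O(\log(2N_t))$ stages [11], and so does the sparse product. Analysis is the adjoint map and has the same structure, with suffix sums. The family $\psi_i^-$ is handled in reverse order. ∎

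By part (a), GMRES reaches a relative residual $\mathit{tol}$ within $\lceil\frac R2\ln(2/\mathit{tol})\rceil$ iterations, and MINRES within twice as many. This proves (1.2). An iteration of either method applies $\mathcal Q_+$, $\mathcal Q_-$, $\mathcal A$ and $\mathcal A^*$ once each, and the last two couple only neighboring time levels.

The setup needs one elasticity solve for $|1|_S$. Exact pressure solves need one further solve with (2.7) for each distinct $\omega$, to form the rank-one term, and these solves are independent. The frames depend only on the numbers $\tau_n$ and are built in $O(N_t\ell)$ scalar operations.

Finally, Lemmas 3.1 and 4.3 use no property of the spatial matrices other than that they are semidefinite with a definite sum, together with the bounds on $D_n$. They therefore also give a preconditioner that is uniform over all time grids for the implicit Euler discretization of the heat equation.

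## 5 Conclusions

We have extended the parameter-free convergence of MINRES and GMRES in [9] from one implicit Euler step to all steps at once. Under (A1)–(A3), Proposition 4.1 bounds the iteration count in terms of the clamped inf-sup constant $\beta$, the quality $\eta$ of the spatial solvers, the scaling $\theta$, and the number $\chi$, which equals one for a time-independent permeability. The bound is independent of the number of steps, their sizes and ratios, the partition of the boundary, and the values and spatial jumps of $\lambda$, $c_0$ and $\kappa$. For fixed $\beta$, $\eta$, $\theta$ and $\chi$, the number of successive rounds of spatial solves falls from $O(N_t\log(1/\mathit{tol}))$ to $O(\log(1/\mathit{tol}))$, and the total number of solves keeps the same order.

The gain is in parallel time, not in total work, and all time levels must be stored. Jumps in the shear modulus are not covered. The analysis assumes exact arithmetic and uses the norms induced by the preconditioners rather than the Euclidean norm. The numerical constants have not been optimized, and we report no experiments.

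## References

[1] R. Andreev, Wavelet-in-time multigrid-in-space preconditioning of parabolic evolution equations, *SIAM J. Sci. Comput.* 38 (2016), A216–A242.

[2] C. Bernardi and G. Raugel, Analysis of some finite elements for the Stokes problem, *Math. Comp.* 44 (1985), 71–79.

[3] Å. Björck, Iterative refinement of linear least squares solutions I, *BIT* 7 (1967), 257–278.

[4] W. M. Boon, M. Kuchta, K.-A. Mardal, and R. Ruiz-Baier, Robust preconditioners for perturbed saddle-point problems and conservative discretizations of Biot's equations utilizing total pressure, *SIAM J. Sci. Comput.* 43 (2021), B961–B983.

[5] M. Borregales, K. Kumar, F. A. Radu, C. Rodrigo, and F. J. Gaspar, A partially parallel-in-time fixed-stress splitting method for Biot's consolidation model, *Comput. Math. Appl.* 77 (2019), 1466–1478.

[6] J. H. Bramble, J. E. Pasciak, and P. S. Vassilevski, Computational scales of Sobolev norms with application to preconditioning, *Math. Comp.* 69 (2000), 463–480.

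[7] C. K. Chui, W. He, and J. Stöckler, Nonstationary tight wavelet frames, I: Bounded intervals, *Appl. Comput. Harmon. Anal.* 17 (2004), 141–197.

[8] A. Greenbaum, *Iterative Methods for Solving Linear Systems*, SIAM, 1997.

[9] W. Huang and Z. Wang, Parameter-free inexact block Schur complement preconditioning for linear poroelasticity under a hybrid Bernardi–Raugel and weak Galerkin finite element discretization, arXiv:2512.20844, 2025.

[10] C. Kreuzer and P. Zanotti, Inf-sup theory for the quasi-static Biot's equations in poroelasticity, arXiv preprint, 2024.

[11] R. E. Ladner and M. J. Fischer, Parallel prefix computation, *J. ACM* 27 (1980), 831–838.

[12] J. J. Lee, K.-A. Mardal, and R. Winther, Parameter-robust discretization and preconditioning of Biot's consolidation model, *SIAM J. Sci. Comput.* 39 (2017), A1–A24.

[13] Y. Maday and E. M. Rønquist, Parallelization in time through tensor-product space-time solvers, *C. R. Math. Acad. Sci. Paris* 346 (2008), 113–118.

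[14] E. McDonald, J. Pestana, and A. Wathen, Preconditioning and iterative solution of all-at-once systems for evolutionary partial differential equations, *SIAM J. Sci. Comput.* 40 (2018), A1012–A1033.

[15] M. Neumüller and I. Smears, Time-parallel iterative solvers for parabolic evolution equations, *SIAM J. Sci. Comput.* 41 (2019), C28–C51.

[16] O. Steinbach and M. Zank, Coercive space-time finite element methods for initial boundary value problems, *Electron. Trans. Numer. Anal.* 52 (2020), 154–194.

[17] R. van Venetië and J. Westerdiep, A parallel algorithm for solving linear parabolic evolution equations, in *Parallel-in-Time Integration Methods*, Springer, 2021.

[18] L. Wei and L. Zhao, Parameter-robust preconditioners for a stabilized control-volume discretization of Biot's equations, arXiv:2611.01922, 2026.
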